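# On estimation of geodesic distances and minimal cuts

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G05; secondary 62C20, 49Q05.
*Key words and phrases.* Non-smooth functional, geodesic distance, minimal cut, minimax rate.

**Abstract.** A function $f$ on the $d$-dimensional torus, $d\ge2$, with values in $[1/2,2]$ and Hölder smoothness $\beta$, is observed in white noise of level $n^{-1/2}$. We estimate two non-smooth functionals: the least integral of $f$ along a curve joining two points, and its least integral over a surface separating two sections of a cylinder.

For geodesic distances, with the loss taken uniformly over the end points, the minimax rate is $n^{-2\beta/(3\beta+2d)}$ if $\beta<2$, and $(\log n/n)^{\beta/(2\beta+d-1)}$ if $\beta\ge2$. For $\beta<2$, the distance between two fixed nearby points is just as hard to estimate. For the minimal cut and $\beta\le1$, the minimax rate is $n^{-2\beta/((5-d)\beta+2d)}$ in every dimension.

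These rates are exact up to constants, and they are faster by a power of $n$ than the rate for $f$ itself. For distances they are attained by an undersmoothed plug-in estimator, so the logarithmic improvement known for the $L_1$-norm is impossible. The lower bounds for $\beta<2$ use a recursive pair of priors which become indistinguishable while the functional stays separated.

## 1. Introduction

How accurately a functional of a noisy function can be recovered depends on its regularity. Linear functionals are well understood, see Donoho and Liu (1991). Differentiable ones admit the rate $n^{-1/2}$ when the function is smooth enough, see Ibragimov, Nemirovski and Khasminski (1986).

The theory of non-smooth functionals has grown around two examples. The maximum of $f$ is as hard to estimate as $f$ in the uniform norm, and plug-in is optimal (Ibragimov and Khasminski, 1980). For the $L_1$-norm, Lepski, Nemirovski and Spokoiny (1996) found that plug-in can be beaten, though only by a logarithmic factor. Among the $L_r$-norms, a power of $n$ is gained only for even $r$, when the norm is a root of a polynomial. Their tools were approximation by smooth functionals and priors with matching moments. These were developed further by Cai and Low (2011) and Han, Jiao and Mukherjee (2020).

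Both examples are values of extremal problems. The maximum is an extremum over points, and $\|f\|_1=2\sup_E\int_Ef-\int f$ is an extremum over sets of full dimension. Between points and solids lie curves and surfaces. The least integral of $f$ along a curve from $x$ to $y$ is the geodesic distance, or the travel time in a medium of slowness $f$. The least integral over a separating surface is the minimal cut, which is dual to the maximal flow under the capacity $f$ (Strang, 1983). Since the minimizer can jump when $f$ changes, these functionals are not differentiable.

We determine their minimax rates, for distances at every smoothness and for cuts when $\beta\le1$. Let $k=1$ for curves and $k=d-1$ for surfaces. For distances with $\beta<2$, and for cuts with $\beta\le 1$, the rate is
$$n^{-\beta/(2\beta+d-k\beta/2)}.$$
It lies strictly between the rate $n^{-\beta/(2\beta+d)}$ for $f$ and the rate $n^{-\beta/(2\beta+d-k)}$ for an integral over a known $k$-dimensional surface. For distances the exponent reaches the latter value at $\beta=2$, and a logarithm then appears in the uniform risk.

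The exponent has a simple origin. A valley of width $h$ in the graph of $f$ can have depth $h^\beta$. A detour of size $h$ over a distance $\ell$ increases length or area by the fraction $(h/\ell)^2$. The two effects balance at $\ell=h^{1-\beta/2}$, and a valley of volume $\ell^kh^{d-k}$ is barely visible when
$$n\,h^{2\beta}\,\ell^k h^{d-k}=1. \tag{1.1}$$
For $\beta<1$ the same relation between $h$ and $\ell$ governs the regularity of minimizers, see Lytchak and Yaman (2006) and Beck, Cinti and Seis (2023).

The $L_1$-norm shows that such a balance need not give a lower bound, because many barely visible cells can be informative together. To hide them all one matches about $\log n$ moments, and for the $L_1$-norm this shrinks the separation. Here we arrange the valleys in a hierarchy. Each level essentially squares the total variation distance between the hypotheses, while the losses in separation over all levels are summable.

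The upper bounds rest on two entropy estimates. One is for nearly shortest curves of a given metric. The other is for minimal cuts, and it allows for the singularities that can occur in dimensions $d\ge8$.

The closest statistical work concerns point clouds. Sajama and Orlitsky (2005), Groisman, Jonckheere and Sapienza (2022) and Taupin (2026) estimate conformal distances. García Trillos, Murray and Thorpe (2022) give convergence rates for Cheeger cuts. Minimax rates for integrals over submanifolds are treated by Chen and Gao (2025), and detection of a path in a noisy graph by Arias-Castro et al. (2008). To our knowledge, the minimax rates for the present problems were not known.

Two ideas below have relatives elsewhere. Raising the order of indistinguishability by composition is familiar for Boolean functions, see Bun and Thaler (2022). Benjamini, Gurel-Gurevich and Peled (2012) showed that limited independence does not determine whether percolation occurs. Also, the power $4/3$ in (4.1) is the one predicted by Kerstein and Ashurst (1992) for fronts in weakly random media.

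Section 2 contains the results, Section 3 the estimators, and Section 4 the proofs.

## 2. Problem and main results

Let $d\ge2$ and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. Functions on the torus are identified with periodic functions. We observe
$$dX(z)=f(z)\,dz+n^{-1/2}dW(z),\qquad z\in\mathbb T^d, \tag{2.1}$$
where $dW$ is standard Gaussian white noise.

Fix known $\beta,L>0$, and let $m$ be the largest integer less than $\beta$. The class $\Sigma(\beta,L)$ consists of the periodic $f$ with $1/2\le f\le2$ whose derivatives of order $m$ satisfy
$$|\partial^\alpha f(z)-\partial^\alpha f(z')|\le L|z-z'|^{\beta-m}.$$

The *geodesic distance* is
$$D_f(x,y)=\inf_\gamma\int_\gamma f\,ds,$$
where $\gamma$ runs over Lipschitz curves in $\mathbb T^d$ from $x$ to $y$.

A *cut* is a set $E$ of finite perimeter in $\Omega=\mathbb T^{d-1}\times\mathbb R$ such that $\{z_d<0\}\subset E\subset\{z_d<1\}$ up to null sets. With $\partial^*E$ denoting the reduced boundary, put
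$$P_f(E)=\int_{\partial^*E}f\,d\mathcal H^{d-1},\qquad M(f)=\min_{E\text{ a cut}}P_f(E).$$
We write $P$ for the ordinary perimeter. Both minima are attained for every continuous positive periodic weight.

The minimax risks are
$$R_n(x,y)=\inf_{\hat D}\sup_f\mathbf E\,|\hat D-D_f(x,y)|,$$
$$R_n^\infty=\inf_{\hat D}\sup_f\mathbf E\sup_{x,y}|\hat D(x,y)-D_f(x,y)|,$$
$$R_n^{\rm cut}=\inf_{\hat M}\sup_f\mathbf E\,|\hat M-M(f)|,$$
where $f$ ranges over $\Sigma(\beta,L)$ and the infima are over all estimators.

For a fixed pair we assume $0<|x-y|\le1/8$, which keeps the topology of the torus out of the lower bounds. All statements are for large $n$. Positive constants $c,C$ depend on $\beta,L,d$, and in lower bounds for a fixed pair also on $|x-y|$.

**Theorem 2.1.** *Let $0<\beta<2$, $L>0$ and $0<|x-y|\le1/8$. Then*
$$c\,n^{-2\beta/(3\beta+2d)}\le R_n(x,y)\le R_n^\infty\le C\,n^{-2\beta/(3\beta+2d)}.$$

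For smoother functions the rate takes another form.

**Theorem 2.2.** *Let $\beta\ge2$ and $L>0$. Then*
$$c\,(\log n/n)^{\beta/(2\beta+d-1)}\le R_n^\infty\le C\,(\log n/n)^{\beta/(2\beta+d-1)}.$$
*If $0<|x-y|\le1/8$, the lower bound also holds for $R_n(x,y)$ provided $L\ge L_0(\beta,d,|x-y|)$. For every $L>0$ it holds for $R_n(x,y)$ with the logarithm omitted.*

In both theorems the upper bound is attained by the distance function of a kernel estimate of $f$. Our last result concerns surfaces.

**Theorem 2.3.** *Let $0<\beta\le1$ and $L>0$. Then*
$$c\,n^{-2\beta/((5-d)\beta+2d)}\le R_n^{\rm cut}\le C\,n^{-2\beta/((5-d)\beta+2d)}.$$
*The lower bound holds for all $0<\beta<2$.*

For example, a Lipschitz function is estimated at the rate $n^{-1/(d+2)}$, its geodesic distances at the rate $n^{-2/(2d+3)}$, and its minimal cut at the rate $n^{-2/(d+5)}$.

We do not determine the rate for cuts when $\beta>1$. Nor do we decide whether the logarithm is needed for a fixed pair when $\beta\ge2$ and $L$ is small.

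## 3. Estimation procedures

Fix a smooth kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Let $K_h$ be the periodization of $h^{-d}K(\cdot/h)$, and set
$$\tilde f(z)=\int K_h(z-z')\,dX(z')=g(z)+\xi(z),\qquad g=K_h*f.$$
Here $\xi$ is a smooth centered Gaussian field. Put $\ell=h^{(1-\beta/2)_+}$, so that $h\le\ell\le1$. The usual kernel estimates give
$$\|g-f\|_\infty\le Ch^\beta,\qquad \|\nabla g\|_\infty\le C_1h^{-(1-\beta)_+}\le C_1\ell^{-1},\qquad\|\nabla^2g\|_\infty\le C\ell^{-2}. \tag{3.1}$$
In particular $1/3\le g\le3$ for small $h$. Both functionals are monotone and homogeneous in the weight, so
$$\sup_{x,y}|D_g-D_f|+|M(g)-M(f)|\le Ch^\beta. \tag{3.2}$$

### 3.1. Estimation of distances

Take
$$h=n^{-2/(3\beta+2d)}\quad(\beta<2),\qquad h=(\log n/n)^{1/(2\beta+d-1)}\quad(\beta\ge2). \tag{3.3}$$
Let $\hat f$ be $\tilde f$ truncated to $[1/4,4]$. The estimator is $\hat D=D_{\hat f}$.

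### 3.2. Estimation of the minimal cut

Let $\beta\le1$, and take
$$h=n^{-2/((5-d)\beta+2d)},\qquad A=h^{\beta-1}.$$
Then (1.1) holds with $k=d-1$.

Let $\mathcal W$ be the set of smooth periodic weights $w$ with $1/3\le w\le3$ and $\|\nabla w\|_\infty\le C_1A$. It contains $g$. Let $\mathcal E$ be the family of cuts that minimize $P_w$ for some $w\in\mathcal W$.

Choose a smallest $h$-net $\mathcal E_n\subset\mathcal E$ for the distance $|E\triangle E'|$. It does not depend on the data, and it is finite by Lemma 4.6. The estimator is
$$\hat M=\min_{E\in\mathcal E_n}\int_{\partial^*E}\tilde f\,d\mathcal H^{d-1}.$$
We make no claim about its computational cost.

## 4. Proofs

For Dudley's entropy bound and Gaussian concentration we refer to Giné and Nickl (2016, Chapter 2).

### 4.1. Proof of the upper bounds in Theorems 2.1 and 2.2

Write $\sigma=(nh^d)^{-1/2}$ for the noise level at a point, and $s=(nh^{d-1})^{-1/2}$ for the noise level along a curve. Then
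$$s(\log n+\ell^{-1})^{1/2}+\sigma^{4/3}\le Ch^\beta. \tag{4.1}$$
Indeed, for $\beta<2$ we have $s^2/\ell=h^{2\beta}$, $\sigma^2=h^{3\beta/2}$ and $\log n\le C/\ell$. For $\beta\ge2$ we have $\ell=1$, $s^2\log n=h^{2\beta}$ and $\sigma^2\le h^{2\beta-1}\le h^{3\beta/2}$.

Since $\mathbf E\|\xi\|_\infty\le C\sigma\sqrt{\log n}$, concentration gives $\mathbf P(\|\xi\|_\infty>1/12)\le\exp(-n^c)$. The loss is bounded, so this event can be ignored. Outside it, $\hat f=g+\xi$.

Let $\Gamma$ be the set of Lipschitz curves $\gamma:[0,\lambda]\to\mathbb T^d$, with $\lambda=\lambda(\gamma)>0$, such that
$$g(\gamma)|\gamma'|=1\ \text{ a.e.},\qquad \operatorname{dist}(\gamma(t),\gamma(t'))\ge|t-t'|/48. \tag{4.2}$$
Then $\lambda\le\lambda_0:=24\sqrt d$.

A shortest curve for any weight with values in $[1/4,4]$ belongs to $\Gamma$ after reparametrization. This is because its subarcs are also shortest, so their Euclidean length is at most 16 times the distance between their ends.

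Define
$$\operatorname{exc}(\gamma)=\lambda-D_g(\gamma(0),\gamma(\lambda)),\qquad Z(\gamma)=\int_0^\lambda\frac{\xi}{g}(\gamma(t))\,dt.$$
The $(g+\xi)$-length of $\gamma$ is $D_g(\gamma(0),\gamma(\lambda))+\operatorname{exc}(\gamma)+Z(\gamma)$. Applying this to shortest curves for $g$ and for $g+\xi$, we obtain
$$\sup_{x,y}|D_{g+\xi}-D_g|\le\sup_{\gamma\in\Gamma}\big(|Z(\gamma)|-\operatorname{exc}(\gamma)\big). \tag{4.3}$$

From now on curves are lifted to $\mathbb R^d$, with $\gamma(0)\in[0,1)^d$. We first show that a curve with small excess nearly solves a fixed differential equation.

**Lemma 4.1.** *There is a bounded vector field $V$ on $\mathbb R^{2d}$, determined by $g$ and $\ell$ and with Lipschitz constant at most $C/\ell$, with the following property. Every $\gamma\in\Gamma$ is the first component of an absolutely continuous path $Y=(\gamma,q)$ satisfying*
$$|Y(0)|\le C,\qquad\int_0^\lambda|Y'-V(Y)|^2dt\le C\operatorname{exc}(\gamma).$$

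*Proof.* Equip $H_0^1([0,\lambda];\mathbb R^d)$ with the norm $\|v\|^2=\int(|v'|^2+\ell^{-2}|v|^2)$. The curve $\gamma+v$ has the same ends as $\gamma$. By the Cauchy–Schwarz inequality,
$$\int g^2(\gamma+v)|\gamma'+v'|^2\ge\frac{(\lambda-\operatorname{exc}(\gamma))^2}{\lambda}\ge\lambda-2\operatorname{exc}(\gamma).$$
By Taylor's formula, (3.1) and $|\gamma'|\le3$, the left side is at most $\lambda+2\Lambda(v)+C\|v\|^2$, where
$$\Lambda(v)=\int\big(g^2(\gamma)\gamma'\cdot v'+\nabla\log g(\gamma)\cdot v\big).$$
Optimizing over scalar multiples of $v$ gives $|\Lambda(v)|\le C\operatorname{exc}(\gamma)^{1/2}\|v\|$. Hence there is $w\in H_0^1$ with
$$\Lambda(v)=\int(w'\cdot v'+\ell^{-2}w\cdot v)\quad\text{for all }v,\qquad\|w\|^2\le C\operatorname{exc}(\gamma).$$
This identity says that $q=\ell\,(g^2(\gamma)\gamma'-w')$ has an absolutely continuous version with
$$q'=\ell\,\nabla\log g(\gamma)-w/\ell.$$

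Let $\Pi$ be the projection onto the ball of radius 3, and put
$$V(z,q)=\big(g^{-2}(z)\,\Pi(q/\ell),\ \ell\,\nabla\log g(z)\big).$$
By (3.1), $|V|\le C$ and $V$ is $(C/\ell)$-Lipschitz. Since $|g^2\gamma'|=g\le3$, we have $|g^2\gamma'-\Pi(q/\ell)|\le|w'|$. Thus $|Y'-V(Y)|\le9|w'|+|w|/\ell$, which proves the integral bound.

Finally, $\int|w'|^2\le C\operatorname{exc}(\gamma)\le C\lambda$, so $|q|\le C$ at some point. Since $\int|q'|\le C$, also $|q(0)|\le C$. ∎

Let $\Gamma_\eta=\{\gamma\in\Gamma:\operatorname{exc}(\gamma)\le\eta\}$.

**Lemma 4.2.** *For $\eta>0$ and $0<\delta\le h$, the set $\Gamma_\eta$ splits into at most*
$$\exp\{C(\log(1/\delta)+\ell^{-1}+\sqrt\eta/\delta)\}$$
*classes, within each of which*
$$|\lambda-\tilde\lambda|\le\delta^2,\qquad\int_0^{\lambda\wedge\tilde\lambda}|\gamma-\tilde\gamma|^2dt\le C\delta^2.$$

*Proof.* Let $\Phi_t$ be the flow of $V$. Continue $Y$ from $[0,\lambda]$ to $[0,\lambda_0]$ along this flow. Divide $[0,\lambda_0]$ into $J=\lceil\ell^{-1}+\sqrt\eta/\delta\rceil$ intervals of length $\Delta=\lambda_0/J$.

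Let $e_j$ be the integral of $|Y'-V(Y)|$ over the $j$th interval. By Lemma 4.1,
$$\sum e_j^2\le C\Delta\eta\le CJ\delta^2,\qquad\text{and hence}\qquad\sum e_j\le CJ\delta.$$
Let $[\cdot]$ denote rounding to $\delta\mathbb Z^{2d}$, and put $Y_j=[Y(j\Delta)]$. As $\Delta\le\lambda_0\ell$, Gronwall's inequality gives
$$|Y(j\Delta+t)-\Phi_t(Y_j)|\le C(\delta+e_j),\qquad0\le t\le\Delta.$$
Two paths with the same sequence $(Y_j)$ are therefore within $C\delta$ in $L_2$.

The sequence is determined by $Y_0$ and the integer vectors $(Y_{j+1}-[\Phi_\Delta(Y_j)])/\delta$. The norms of these vectors add up to at most $CJ$. So there are at most $(C/\delta)^{2d}e^{CJ}$ sequences. Recording $\lambda$ to accuracy $\delta^2$ costs a further factor $C\delta^{-2}$. ∎

**Lemma 4.3.** *For every $\eta>0$,*
$$\Big(\mathbf E\sup_{\Gamma_\eta}|Z|^2\Big)^{1/2}\le Cs(\log n+\ell^{-1})^{1/2}+C\sigma\eta^{1/4}.$$

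*Proof.* Put $\kappa_z=K_h(z-\cdot)/g(z)$, so that
$$Z(\gamma)=n^{-1/2}\int\Big(\int_0^\lambda\kappa_{\gamma(t)}\,dt\Big)dW.$$
We have $\|\kappa_z\|_2^2\le Ch^{-d}$ and $\|\kappa_z-\kappa_{z'}\|_2^2\le Ch^{-d-2}|z-z'|^2$.

By (4.2), a given point lies in the support of $\kappa_{\gamma(t)}$ only for a set of times of measure at most $Ch$. The Cauchy–Schwarz inequality in $t$ then gives $\mathbf EZ(\gamma)^2\le Cs^2$ and
$$\mathbf E(Z(\gamma)-Z(\tilde\gamma))^2\le Cs^2\Big(h^{-2}\int_0^{\lambda\wedge\tilde\lambda}|\gamma-\tilde\gamma|^2dt+|\lambda-\tilde\lambda|\Big).$$
The classes of Lemma 4.2 thus have diameter at most $Cs\delta/h$ in the canonical metric of $Z$. Dudley's bound yields
$$\mathbf E\sup_{\Gamma_\eta}|Z|\le Cs+\frac{Cs}h\int_0^h\Big(\log\frac1\delta+\frac1\ell+\frac{\sqrt\eta}\delta\Big)^{1/2}d\delta.$$
This has the required order because $sh^{-1/2}=\sigma$. By Gaussian concentration, the variance of the supremum is at most $Cs^2$. ∎

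To finish, let $\varepsilon=h^\beta$, and let $Z_j^*$ be the supremum of $|Z|$ over $\Gamma_{2^j\varepsilon}$. Lemma 4.3 and (4.1) give $\mathbf E(Z_j^*)^2\le C2^{j/2}\varepsilon^2$. Using $(u-t)_+\le u^2/t$, we bound the expectation of the right side of (4.3) by
$$\mathbf EZ_0^*+\sum_{j\ge1}\mathbf E(Z_j^*-2^{j-1}\varepsilon)_+\le C\varepsilon\sum_{j\ge0}2^{-j/2}.$$
Together with (3.2) and (3.3), this proves both upper bounds. ∎

### 4.2. Proof of the upper bound in Theorem 2.3

The first lemma shows that a cut which is optimal for one weight is almost optimal, among nearby sets, for every other weight.

**Lemma 4.4.** *Let $E\in\mathcal E$ and $\tilde w\in\mathcal W$. If $G\subset\Omega$ has finite perimeter and $E\triangle G$ is bounded, then*
$$P_{\tilde w}(E)\le P_{\tilde w}(G)+CA\,|E\triangle G|.$$

*Proof.* Let $E$ minimize $P_w$, where $w\in\mathcal W$. The set $G'=(G\cup\{z_d<0\})\cap\{z_d<1\}$ is a cut. Apply the divergence theorem to the field $we_d$ on $G\cap\{z_d>1\}$ and on $\{z_d<0\}\setminus G$. This gives
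$$P_w(G')\le P_w(G)+\|\nabla w\|_\infty|G\triangle G'|.$$
Since $G\triangle G'\subset G\triangle E$, it follows that
$$P_w(E)\le P_w(G)+C_1A|E\triangle G|. \tag{4.4}$$

Now let $\theta=\tilde w/(9w)$, which takes values in $(0,1]$, and put $u=(1-\theta)1_E+\theta1_G$. Apply (4.4) to the sets $\{u>t\}$ and integrate over $0<t<1$. By the coarea formula,
$$P_w(E)\le\int w\,|Du|+C_1A|E\triangle G|.$$
As measures,
$$|Du|\le(1-\theta)|D1_E|+\theta|D1_G|+|\nabla\theta|\,1_{E\triangle G}\,dz.$$
Since $|\nabla\theta|\le CA$, we obtain $P_{w\theta}(E)\le P_{w\theta}(G)+CA|E\triangle G|$. This is the assertion, because $w\theta=\tilde w/9$. ∎

We next need the regularity theory of almost minimal boundaries. Let $\mathcal M$ be the family of sets $E$ of locally finite perimeter in the ball $B_4\subset\mathbb R^d$ such that
$$P(E;B)\le P(G;B)+|E\triangle G|$$
whenever $B\Subset B_4$ is an open set contained in a ball of radius less than one and $E\triangle G\Subset B$. These are the $(1,1)$-perimeter minimizers in $B_4$. We write $\partial E$ for the support of the perimeter measure.

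The following facts are in Maggi (2012, Chapters 21, 22, 26 and 28).

- **(a)** For $E\in\mathcal M$, $z\in\partial E\cap B_2$ and $r<1$, one has $cr^{d-1}\le P(E;B_r(z))\le Cr^{d-1}$. Both $E$ and its complement have volume at least $cr^d$ in $B_r(z)$.
- **(b)** The family $\mathcal M$ is compact in $L_1(B_4)$.
- **(c)** The singular set $\partial E\setminus\partial^*E$ is relatively closed in $B_4$. It is empty for $d\le7$ and has Hausdorff dimension at most $d-8$ otherwise.
- **(d)** Let $E_0\in\mathcal M$ and $z\in\partial^*E_0\cap B_4$. There is an open cylinder about $z$ in which every $E\in\mathcal M$ close enough to $E_0$ is the subgraph of a 1-Lipschitz function. The graph stays away from the top and bottom of the cylinder.

Fact (d) is the small-excess regularity theorem combined with continuity of the excess under convergence in $\mathcal M$.

**Lemma 4.5.** *Let $\mathsf H(\delta)$ be the logarithm of the least number of classes of $L_1(B_1)$-diameter at most $\delta$ into which $\mathcal M$ can be split. Then $\mathsf H(\delta)\le C\delta^{-(d-1)/2}$.*

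*Proof.* Fix $E_0\in\mathcal M$. By (c), its singular points in $\bar B_1$ can be covered by finitely many open balls, possibly none, with centers in $\bar B_1$ and radii satisfying
$$r_i\le1/2,\qquad\sum r_i^{d-2}\le1/2.$$
The rest of $\bar B_1$ is compact. Cover it by finitely many open sets of two kinds: cylinders from (d) with their bases shrunk by half, and balls whose closures miss $\partial E_0$.

By (a) and (d), $E_0$ has a neighborhood in $\mathcal M$ whose members are subgraphs in all these cylinders and coincide with $E_0$ in all the balls of the second kind. By (b), finitely many such neighborhoods cover $\mathcal M$. Fix them once and for all.

In a cylinder, compare the subgraph of $u$ with that of $u+t\varphi$, where $\varphi$ is a test function, and let $t\to0$. This shows that, weakly,
$$\Big|\operatorname{div}\frac{\nabla u}{\sqrt{1+|\nabla u|^2}}\Big|\le1.$$
The operator is uniformly elliptic because $|\nabla u|\le1$. Difference quotients therefore give a uniform $W^{2,2}$ bound on the halved base. A bounded subset of $W^{2,2}$ on a $(d-1)$-dimensional ball has $\delta$-entropy at most $C\delta^{-(d-1)/2}$ in $L_2$ (Birman and Solomyak, 1967).

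Consequently, for $\delta<|B_1|$, entropy $C_*\delta^{-(d-1)/2}$ suffices to specify the neighborhood containing $E$ and to describe $E$ in all its cylinders with total error at most $\delta/2$.

In a ball of radius $r_i$, magnify $E$ by $1/r_i$. The result, restricted to $B_4$, is again in $\mathcal M$. Describe it with error $\delta/r_i^2$. In the original scale these errors add up to at most $\sum r_i^{d-2}\delta\le\delta/2$. Hence
$$\mathsf H(\delta)\le C_*\delta^{-(d-1)/2}+\max\sum_i\mathsf H(\delta/r_i^2),$$
where the maximum is over the fixed neighborhoods.

We have $\mathsf H(\delta)=0$ for $\delta\ge|B_1|$. Also $\delta/r_i^2\ge4\delta$ and $\sum r_i^{d-1}\le1/2$. Induction over the ranges $\delta\ge4^{-j}|B_1|$ now gives $\mathsf H(\delta)\le2C_*\delta^{-(d-1)/2}$. ∎

**Lemma 4.6.** $\log\#\mathcal E_n\le C\ell^{-(d-1)}$.

*Proof.* Divide $\mathbb T^{d-1}\times[0,1]$ into closed cubes of side $1/N$, where $N=\lceil C_2A\rceil$, and let $r=\sqrt d/N$. Take $C_2$ large. By Lemma 4.4 with $\tilde w=1$, any $E\in\mathcal E$, magnified by $1/r$ about any point, then gives a member of $\mathcal M$. Comparison with a flat cut shows that $P(E)\le9$.

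Mark the cubes that meet $\partial E$. By (a), there are at most $CA^{d-1}$ of them. Their positions can be specified with entropy $CA^{d-1}\log(2A)$.

Each face-connected component of unmarked cubes lies entirely inside or entirely outside $E$, and adjoins a marked cube. So $CA^{d-1}$ more bits describe $E$ outside the marked cubes.

In each marked cube apply Lemma 4.5 with $\delta=ch^\beta$. The total error is at most $CA^{d-1}r^d\delta\le C\delta/A$, which is at most $h$ for small $c$. The total entropy is at most
$$CA^{d-1}\big(\log(2A)+h^{-\beta(d-1)/2}\big)\le C\ell^{-(d-1)}.$$
Choosing one member of $\mathcal E$ from each nonempty class gives an $h$-net. ∎

Apply Lemma 4.4 with $\tilde w=g$, with $G$ a minimizer of $P_g$, and with $E$ a nearest element of $\mathcal E_n$. Since $Ah=h^\beta$, we get
$$0\le\min_{\mathcal E_n}P_g-M(g)\le Ch^\beta.$$

For $E\in\mathcal E$, the noise term $\int_{\partial^*E}\xi\,d\mathcal H^{d-1}$ equals $n^{-1/2}\int\kappa\,dW$, where $\kappa=\int_{\partial^*E}K_h(z-\cdot)\,d\mathcal H^{d-1}(z)$. We have $\|\kappa\|_1\le C$. Since $h/r\to0$, the upper bound in (a) gives $\|\kappa\|_\infty\le C/h$. The variance of the noise term is therefore at most $C/(nh)$.

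By Lemma 4.6 and (1.1),
$$\mathbf E\max_{E\in\mathcal E_n}\Big|\int_{\partial^*E}\xi\,d\mathcal H^{d-1}\Big|\le C(nh\ell^{d-1})^{-1/2}=Ch^\beta.$$
Together with (3.2), this completes the proof. ∎

### 4.3. Proof of the lower bounds in Theorems 2.1 and 2.3

In this subsection $\|\cdot\|$ is the total variation norm of a signed measure. We use the following standard principle. Suppose that a functional is at least $F_0$ on the support of one prior and at most $F_0-\Delta$ on the support of another. Let $\mathbf P_0,\mathbf P_1$ be the resulting laws of the data. The two Bayes risks of any estimator add up to at least $\Delta\int\min(d\mathbf P_0,d\mathbf P_1)$. Hence
$$\|\mathbf P_1-\mathbf P_0\|\le1\quad\Longrightarrow\quad\text{the minimax risk is at least }\Delta/4. \tag{4.5}$$

Let $0<\beta<2$. For distances put $k=1$ and $b=|x-y|$. For cuts put $k=d-1$ and $b=1$. Write points as $(t,v)\in\mathbb R^k\times\mathbb R^{d-k}$, and call $v_1$ the height.

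**Blocks.** We first describe the geometry before scaling. Put
$$R_i=64k\,2^i,\qquad S_0=H_0=1,\qquad H_{i+1}=2R_i^3S_i,\qquad S_{i+1}=R_i^4S_i+2H_{i+1}.$$
Then $H_i\le S_i$ and $\sum_{i\ge0}1/R_i=1/(32k)$.

A block of level $i$ is a translate of
$$[0,S_i]^k\times[0,H_i]\times[0,1]^{d-k-1}.$$
Its *base* is its projection on the $t$-coordinates.

A block of level $i+1$ contains children of level $i$. They are indexed by a column $j\in\{0,\dots,R_i^4-1\}^k$ and a row $\rho\in\{0,\dots,R_i-1\}$. Relative to the parent, the corner of child $(j,\rho)$ is at
$$t=H_{i+1}(1,\dots,1)+S_ij,\qquad v=(2R_i^2S_i\rho,0,\dots,0).$$
Thus different rows are at least $R_i^2S_i$ apart in height. The columns are surrounded by an empty margin of width $H_{i+1}$.

**Labels.** Each block has a label, 0 or 1. For each block of level $i+1$, draw $U$ uniformly from $\{0,\dots,R_i-1\}$, independently of all other draws. Its children are labelled as follows.

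- If the parent has label 1, child $(j,\rho)$ has label 1 exactly when $\rho=U$.
- If the parent has label 0, child $(j,\rho)$ has label 1 exactly when $\rho\equiv U+j_1\pmod{R_i}$.

In the first case the children labelled 1 are aligned, and in the second they are staggered. In both cases there are $N_i=R_i^{4k}$ of them, and any given child has label 1 with probability $1/R_i$.

A block of level 0 with label 1 is called a *well*.

**The priors.** Let $v_*=(1/2,\dots,1/2)$. Fix $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$ and $\int\psi(t,v_*)\,dt\ge3/4$. In this subsection set
$$h=c_1n^{-1/(2\beta+d-k\beta/2)},\qquad a=c_0h^\beta,\qquad\ell=h/\sqrt a.$$
Scale $t$ by $\ell$ and $v$ by $h$.

Choose the top level $I$ so that $2\log n\le2^I<4\log n$. Then $\log S_I=O(I^2)$, so $S_I=n^{o(1)}$. Because $\beta<2$, both $\ell S_I$ and $hH_I$ tend to zero.

Place $\lfloor b/(\ell S_I)\rfloor^k$ top blocks side by side, with bases in $Q=[0,b]^k$ and the same range of $v$. Their bases cover a fraction $1-o(1)$ of $Q$. For distances, choose orthonormal coordinates in which this range has its corner at $v=0$ and the segment from $x$ to $y$ is $Q\times\{hv_*\}$. For cuts, place the blocks at height $1/2$.

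Let $f=1$ outside the wells. In each well let $f=1-a\psi$, with $\psi$ translated and scaled to fit. Since $\ell\ge h$, the derivatives of $f-1$ of orders $j=m,m+1$ are bounded by $Cah^{-j}$. Hence $f\in\Sigma(\beta,L)$ for a small fixed $c_0$.

Prior 0 gives all top blocks the label 0, and prior 1 gives them all the label 1.

**Lemma 4.7.** *If $c_1$ is small enough, then $\|\mathbf P_1-\mathbf P_0\|\to0$.*

*Proof.* Let $\mathbf P_{i,0}$ and $\mathbf P_{i,1}$ be the laws of the observation in a block of level $i$, given its label. Put $\nu_i=\mathbf P_{i,1}-\mathbf P_{i,0}$ and $\tau_i=\|\nu_i\|$. By Pinsker's inequality,
$$\tau_0^2\le na^2\ell^kh^{d-k}=c_0^{2-k/2}c_1^{2\beta+d-k\beta/2}.$$
This is as small as we wish when $c_1$ is small.

Given the label of a parent and its variable $U$, the observations in its children are independent. The observation in the rest of the parent is independent of them and has a fixed law. Substitute $\mathbf P_{i,1}=\mathbf P_{i,0}+\nu_i$ for the $N_i$ children labelled 1, expand the product, and average over $U$.

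The terms with at most one factor $\nu_i$ are the same for both labels of the parent, since each child has label 1 with probability $1/R_i$. A term with $p$ such factors has norm $\tau_i^p$. Therefore, if $N_i\tau_i\le1$,
$$\tau_{i+1}\le2\sum_{p\ge2}\binom{N_i}{p}\tau_i^p\le2N_i^2\tau_i^2.$$

Put $\omega_i=2^{8k+1}N_i^2\tau_i$. Since $N_{i+1}^2=2^{8k}N_i^2$, we have $\omega_{i+1}\le\omega_i^2$ whenever $\omega_i\le1$. Choose $c_1$ so that $\omega_0\le1/e$. Then $\tau_I\le\exp(-2^I)\le n^{-2}$.

There are at most $\ell^{-k}\le Cn$ top blocks, and the observations in them are independent. So $\|\mathbf P_1-\mathbf P_0\|\le C/n$. ∎

Write $F(f)$ for $D_f(x,y)$ or $M(f)$, as appropriate.

**Lemma 4.8.** *On the support of prior 1, $F(f)\le b^k(1-a/2)$.*

*Proof.* We construct a graph through aligned wells, working before scaling. To each block labelled 1 we attach a function $u$ on its base that vanishes on the boundary of the base. At level 0 take $u=0$. At level $i+1$ take
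$$\min\{\operatorname{dist}(t,\text{boundary of the base}),\ 2R_i^2S_iU\},$$
and add the functions of the children in row $U$, extended by zero.

The displayed term is constant on the bases of the children, where it equals the height of their row. By induction, $u$ is 1-Lipschitz.

Join the functions of the top blocks, and extend by zero to $Q$. Outside the margins and the uncovered part of $Q$, the graph $v=v_*+u(t)e_1$ is flat and runs through the middle sections of wells. The margins and the uncovered part make up a fraction at most
$$\sum_i4k/R_i+o(1)=1/8+o(1)\le1/5.$$

After scaling, the slope is at most $h/\ell=\sqrt a$. The graph is a curve from $x$ to $y$, or the boundary of a cut. Since $f\le1$, the integral of $f$ over it is at most
$$b^k\Big(1+\frac15\cdot\frac a2-\frac45\cdot\frac{3a}4\Big)=b^k\Big(1-\frac a2\Big).\qquad∎$$

Under prior 0, by contrast, a graph of moderate slope misses the wells most of the time.

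**Lemma 4.9.** *Take any configuration in the support of prior 0. Fix $t_2,\dots,t_k$ off the faces of the blocks. Let $u$ be a real function of $t_1\in[0,b]$ with total variation $\mathcal V$. Then the set of $t_1$ for which $(t,u(t_1))$ lies in the $(t,v_1)$-projection of a well has measure at most*
$$\frac1{32}\Big(b+\frac{\mathcal V}{\sqrt a}\Big).$$

*Proof.* Call a block a *switch* if it has label 1 and its parent has label 0. Top blocks have label 0, so every well is contained in a switch of some level $i<I$.

Fix $i$. Along the line under consideration, divide the columns in each base of level $i+1$ into groups of $R_i$ consecutive columns. Each group has length $R_iS_i\ell$.

The blocks of level $i$ over a group form rows, any two of which are at least $R_i^2S_ih$ apart in height. This also holds for rows with different parents, since the gaps increase with the level. By the labelling rule, each row contains at most one switch over the group.

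If the graph meets at most one row over the group, it spends at most a fraction $1/R_i$ of the group in switches of level $i$. Otherwise the variation of $u$ over the group is at least $R_i^2S_ih$. Groups of this second kind have total length at most
$$\frac{\mathcal V}{R_i^2S_ih}\,R_iS_i\ell=\frac{\mathcal V}{R_i\sqrt a}.$$
The time spent in switches of level $i$ is thus at most $(b+\mathcal V/\sqrt a)/R_i$. Summing over $i$ proves the lemma. ∎

**Lemma 4.10.** *On the support of prior 0, $F(f)\ge b^k(1-a/4)$.*

*Proof.* Take a minimizing curve or cut. Let $\mathcal A$ be its Euclidean length or area, and $\mathcal A_0$ the part outside the wells. Since $1-a\le f\le1$,
$$b^k\le\mathcal A\le b^k(1+2a),\qquad F(f)\ge(1-a)b^k+a\mathcal A_0.$$
It suffices to prove that $\mathcal A_0\ge\frac34b^k$.

*Curves.* Since $b\le1/8$, the curve stays in a Euclidean chart about $x$. Write it as $(t(\cdot),v(\cdot))$. We have $\int|t'|\ge b$ and
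$$\Big(\int|t'|\Big)^2+\Big(\int|v'|\Big)^2\le\mathcal A^2.$$
Hence $\int|v'|\le3b\sqrt a$.

For $t\in[0,b]$, let $u(t)$ be the height of the curve when it first reaches abscissa $t$. These hitting times increase with $t$, so $u$ has variation at most $3b\sqrt a$. By Lemma 4.9, the first hitting point is in a well for a set of $t$ of measure at most $b/8$. Projection on the $t$-axis gives $\mathcal A_0\ge7b/8$.

*Cuts.* Let $(\mathbf n_t,\mathbf n_v)$ be the unit normal to $\partial^*E$, and put $u(t)=\int_0^11_E(t,v)\,dv$. We use the slicing theorems for functions of bounded variation, see Ambrosio, Fusco and Pallara (2000, Section 3.11).

For almost every $t$, the points of $\partial^*E$ above $t$ are the jumps of $1_E(t,\cdot)$. Their number $\mathcal N(t)$ is at least one, and
$$1\le\int\mathcal N(t)\,dt=\int_{\partial^*E}|\mathbf n_v|\le1+2a.$$
So $\mathcal N(t)=1$ outside a set of measure at most $2a$. For such $t$, the only jump is at $u(t)$.

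Moreover,
$$|Du|(\mathbb T^{d-1})\le\int_{\partial^*E}|\mathbf n_t|\le(\mathcal A^2-1)^{1/2}\le3\sqrt a.$$
Apply Lemma 4.9 to a representative of $u$ of least variation on almost every line parallel to the $t_1$-axis, and integrate over these lines. The point $(t,u(t))$ lies in a well for a set of $t$ of measure at most $1/8$. Projection gives $\mathcal A_0\ge7/8-2a\ge3/4$. ∎

By Lemmas 4.7, 4.8 and 4.10, we may apply (4.5) with $\Delta=b^ka/4$. The minimax risk is therefore at least
$$c\,n^{-\beta/(2\beta+d-k\beta/2)}.$$
For $k=1$ this is the lower bound of Theorem 2.1, and for $k=d-1$ that of Theorem 2.3. ∎

### 4.4. Proof of the lower bounds in Theorem 2.2

Suppose that $f_0\in\Sigma(\beta,L/2)$ is smooth with $f_0\ge3/4$. Suppose also that a neighborhood of a point $o$ is foliated by pieces of shortest curves $\gamma_p$ for $f_0$. More precisely, these pieces are the fibers of a smooth submersion $z\mapsto p(z)\in\mathbb R^{d-1}$ with $p(o)=0$.

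Let $\chi\ge0$ be a smooth cutoff supported in this neighborhood and equal to one near $o$. Let $\phi\ge0$ be smooth and supported in the unit ball of $\mathbb R^{d-1}$, with $\phi(0)=1$. Take
$$h=c_1(\log n/n)^{1/(2\beta+d-1)}.$$
Choose $N\ge ch^{-(d-1)}$ points $p_j$ in a small fixed ball about zero, more than $2h$ apart, and put
$$f_j(z)=f_0(z)-c_0h^\beta\chi(z)\,\phi\big((p(z)-p_j)/h\big).$$
For small $c_0$, these functions belong to $\Sigma(\beta,L)$. Passing from $f_0$ to $f_j$ lowers the distance between the ends of $\gamma_{p_j}$ by at least $ch^\beta$.

The differences $f_j-f_0$ have disjoint supports and squared $L_2$-norms at most $Ch^{2\beta+d-1}$. So the $\chi^2$-divergence of the uniform mixture over the $f_j$ from the law under $f_0$ is at most
$$N^{-1}\exp(Cnh^{2\beta+d-1}).$$
This tends to zero when $c_1$ is small.

*Uniform loss.* Take $f_0=1$, and let the $\gamma_p$ be parallel segments of length $1/8$. Apply (4.5) to the functional $-\sup_{x,y}|D_f-D_{f_0}|$. Any estimator of $D_f$ gives an estimator of this functional with no larger error. Hence $R_n^\infty\ge ch^\beta$.

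*A fixed pair and large $L$.* Let $o$ be the midpoint of $x$ and $y$, and put $\varrho=|x-y|/2$. The weight
$$w(z)=\frac2{1+|z-o|^2/\varrho^2}$$
is the metric of a round sphere in stereographic coordinates, and $x,y$ are antipodal for it. All meridians from $x$ to $y$ have length $\pi\varrho$, and they foliate a neighborhood of $o$. Those passing near $o$ stay in the region $w\ge1$.

Choose a smooth nondecreasing $\Theta$ with $\Theta(u)\ge u$, such that $\Theta(u)=u$ for $u\ge1$ and $\Theta(u)=3/4$ for $u\le1/2$. Let $f_0=\Theta(w)$ on the unit cube centered at $o$, and extend it periodically.

Then $f_0\ge w$ on $\mathbb R^d$. A curve from $x$ to another lift of $y$ has $f_0$-length at least $\frac34\cdot\frac78>\pi\varrho$. So the meridians passing near $o$ are shortest curves for $f_0$ on the torus.

For $L\ge L_0(\beta,d,|x-y|)$ we have $f_0\in\Sigma(\beta,L/2)$. All the curves $\gamma_{p_j}$ join $x$ to $y$, so (4.5) gives $R_n(x,y)\ge ch^\beta$.

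*A fixed pair and arbitrary $L$.* Take $f_0=1$ and a single perturbation along the segment from $x$ to $y$, with $h=c_1n^{-1/(2\beta+d-1)}$. For small $c_1$, Pinsker's inequality and (4.5) give the bound without the logarithm. ∎
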